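\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[breaklinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Ntot}{N_{\mathrm{tot}}}

\begin{document}

\title{\bf\large HOW MANY LINEAGES DOES IT TAKE\\ TO HEAR POPULATION STRUCTURE?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise coalescence times cannot tell a change in the size of a population from a subdivision of it. We determine how much data can, given exact genealogies at independent loci from a structured coalescent with locally bounded rates and piecewise Lipschitz coalescence rates. Three lineages are not enough: every panmictic history has the same three-sample genealogies as a continent--island history, with an infinitely large continent, that is never panmictic. Four lineages determine at every time whether the population was panmictic, whatever the number of demes. Detecting every subdivision of given strength and regularity that lasts a short time $S$, and lies $\Lambda\ge1$ coalescent units in the past, takes on the order of $e^{6\Lambda}S^{-5}$ loci for every sample size $n\ge4$. The known bound for a change in size is $e^{\Lambda}S^{-1}$. Four lineages also determine the total size of a spatially homogeneous, uniformly sampled population under unknown time-varying migration, and almost every piecewise constant history with positive rates among those with no more demes.
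\end{abstract}

\section{Introduction}\label{sec:intro}

Methods such as that of Li and Durbin~\cite{LD} estimate the rate at which two lineages coalesce and report its inverse as the size of the population. This reading assumes that the population was panmictic. If it was subdivided, the same curve can show declines and expansions that never took place~\cite{Mazet16,BN}. The ambiguity is at the center of current disagreements about human origins~\cite{CSD,Gut}.

For a single panmictic population, Kim, Mossel, R\'acz and Ross~\cite{KMRR} gave tight bounds on the number of loci needed to detect a change in size. They asked whether there are analogous results when subpopulations split, merge and exchange migrants, and they pointed out the obstacle: pairs of lineages confuse a split with growth. Grusea et al.~\cite{Grusea} later showed that three lineages remove the confusion when the alternative is the symmetric island model. In practice, however, the form of the structure is unknown.

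Here we treat structure of unknown form. We show that three lineages can be deceived exactly and that four cannot, and we find the number of loci needed up to a constant factor (Theorem~\ref{thm:main}). We then show, in two broad settings, that four lineages also recover the true sizes.

\subsection{Inference using the structured coalescent}\label{sec:model}

Fix a reference size $N_0$. We measure sizes in units of $N_0$, and time backwards in units of $N_0$ generations. A \emph{history} divides $[0,\infty)$ into \emph{epochs} $[\tau_j,\tau_{j+1})$, finitely many of which meet any bounded interval. Each epoch has a finite or countable set of \emph{demes}, and deme $x$ has size $N_x(t)\in(0,\infty]$ at time $t$.

Lineages follow the structured coalescent~\cite{Notohara}. Each one moves from $x$ to $y$ at a rate $q_{xy}(t)$ that is measurable in $t$. Each pair in deme $x$ merges at rate $c_x(t):=1/N_x(t)$. When a new epoch begins, the lineages move independently to its demes according to a stochastic matrix, which we call a \emph{pulse}. Pulses describe splits, fusions and admixture, and the identity pulse allows a sudden change in size.

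A history is \emph{$B$-regular} on an interval if the interval lies in one epoch and, for every deme $x$ and all $t,t'$ in the interval,
\begin{equation}\label{eq:regular}
c_x(t)\le B,\qquad |c_x(t)-c_x(t')|\le B|t-t'|,\qquad \sum_{y\ne x}q_{xy}(t)\le B .
\end{equation}
\emph{Throughout the paper, every history is assumed to be $B$-regular, for some $B$, on each bounded interval contained in an epoch.}

At each of $L$ independent loci, $n$ lineages start in demes drawn independently from an unknown distribution $\pi_0$, which may be a point mass. We observe the \emph{$n$-genealogy}, that is, which lineages merge and when. We never observe a deme. As in~\cite{KMRR}, the times are known exactly. The genealogy of any $k$ of the $n$ samples is a $k$-genealogy.

Let $\pi_t$ be the law of the deme of a single lineage at time $t$. The population is \emph{panmictic at time $t$} if $\pi_t$ is concentrated on one deme of finite size. A \emph{panmictic history} has one deme, of finite size $N(t)$, at all times. For such a history we write
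\[
\Lambda(T):=\int_0^T\frac{dt}{N(t)} .
\]

\subsection{Overview of results and applications}\label{sec:results}

The first result shows that the conclusion of~\cite{Grusea} does not extend to structure of unknown form.

\begin{theorem}\label{thm:three}
For every panmictic history and every $T\ge0$ there is a second history which agrees with it before time $T$, is panmictic at no time $t\ge T$, and has exactly the same law of the $3$-genealogy. After time $T$ it consists of two islands and a continent of infinite size. For every $n$, the total variation distance between the two laws of the $n$-genealogy is at most $35\,e^{-6\Lambda(T)}$.
\end{theorem}

Now take four lineages. Let $f(s_1,s_2,u)$ be the probability density that $1$ and $2$ merge at time $s_1$, that $3$ and $4$ merge at time $s_2$, and that the two resulting lineages merge at time $u\ge s_1\vee s_2$. We use the version of $f$ that is continuous while each variable stays in one epoch. Its graph has a crease along $s_1=s_2$, whose size is
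\begin{equation}\label{eq:kappa}
\kappa(t,u):=\lim_{h\downarrow0}\frac{f(t,t+h,u)+f(t+h,t,u)-f(t,t,u)-f(t+h,t+h,u)}{h},\qquad u>t .
\end{equation}
Put $\kappa(t,t):=\lim_{u\downarrow t}\kappa(t,u)$. Let $Z(t)$ be the probability that no merger has occurred among the four lineages by time $t$, and set
\[
m_3(t):=f(t,t,t)/Z(t),\qquad m_4(t):=\kappa(t,t)/Z(t).
\]
These quantities depend only on the law of the $4$-genealogy. We compare them with a hidden quantity: the probability $\gamma(t)$ that the four lineages are all in the same deme at time $t$, given that none have merged.

\begin{theorem}\label{thm:four}
For every history and every $t\ge0$ the limits above exist, and
\begin{equation}\label{eq:holder}
m_3(t)^4\le\gamma(t)\,m_4(t)^3 .
\end{equation}
The population is panmictic at time $t$ if and only if $m_3(t)^4=m_4(t)^3>0$. In that case its size is $m_3(t)/m_4(t)$.
\end{theorem}

The crease has a simple origin. Before either of the first two mergers there are four pairs of lineages with one member in $\{1,2\}$ and one in $\{3,4\}$. After one merger there are two such pairs, and after both there is one. None of these pairs may merge prematurely, and since $4-2-2+1\neq0$, the cost of this constraint survives in~\eqref{eq:kappa}. Migration and changes in size cancel. The cost is paid only when all the lineages share a deme. The crease therefore lets us follow two lineages \emph{known to be in the same deme} at time $t$, although no deme is ever observed.

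Our main theorem says how many loci are needed. The setting parallels~\cite[Theorem~1.1]{KMRR}, with a subdivision in place of a change in size.

\begin{theorem}\label{thm:main}
Let $B\ge20$ and $0<\varepsilon\le1/2$. Consider two classes of histories, all of which agree with a given panmictic history outside the interval $[T,T+S)$.
\begin{itemize}
\item[$H_1$:] The population is also panmictic on $[T,T+S)$, with any size function.
\item[$H_2$:] On $[T,T+S)$ the history is $B$-regular, with any number of demes, and
\[
\max_x\pi_T(x)\le1-\varepsilon,\qquad \sum_x\pi_T(x)^2c_x(T)\ge1/B .
\]
\end{itemize}
Let $L^*$ be the least number of independent $n$-genealogies for which some test is correct with probability at least $0.95$ under every history in either class. There are positive constants $S_0$ and $C$, depending only on $B$ and $\varepsilon$, such that if $0<S\le S_0$ and $\Lambda(T)\ge1$, then $L^*=\infty$ for $n\le3$, and
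\begin{equation}\label{eq:main}
C^{-1}\,\frac{e^{6\Lambda(T)}}{S^{5}}\;\le\;L^*\;\le\;C\,\frac{e^{6\Lambda(T)}}{S^{5}}\qquad\text{for every }n\ge4 .
\end{equation}
\end{theorem}

The two conditions in $H_2$ say that no deme holds nearly all of the ancestry, and that the pairwise coalescence rate at time $T$ is not negligible.

For a change in size by a fixed factor, the bound in~\cite{KMRR} is of order $e^{\Lambda(T)}/S$. It allows $L$ loci to reach back about $\log L$ coalescent units and to resolve events of duration about $1/L$. By~\eqref{eq:main}, the assumption of panmixia behind such inferences can be checked only one sixth as far back, and only at resolution $L^{-1/5}$. Sampling more than four individuals changes this by at most a constant factor in $L$. These are worst-case statements, and particular kinds of structure may be easier to detect.

For a numerical illustration, take the bottleneck history of~\cite[Fig.~2a]{LD}, which is the running example in~\cite{KMRR}. There $N_0=27320$ and a generation lasts $25$ years. Going backwards, the bottleneck ends at $T=0.15$, and $\Lambda(T)=1.94+2T$ for $0.15\le T\le5$. Suppose that we wish to rule out that the population was subdivided at \emph{all} times beyond $T$. Success probability $0.95$ requires total variation distance at least $0.9$, so Theorem~\ref{thm:three} gives $35Le^{-6\Lambda(T)}\ge0.9$. Table~\ref{tab} lists the resulting bounds.

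\begin{table}[h]
\centering
\begin{tabular}{|l||cccc|}
\hline
Time $T$ (in years) & $1.02\times10^5$ & $2.5\times10^5$ & $5\times10^5$ & $10^6$\\
\hline
Loci per surviving pair, $e^{\Lambda(T)}$ & $9$ & $14$ & $30$ & $130$\\
Lower bound on loci to rule out structure & $1.7\times10^4$ & $2.3\times10^5$ & $1.9\times10^7$ & $1.2\times10^{11}$\\
\hline
\end{tabular}
\caption{Independent loci needed to rule out structure beyond time $T$, for any sample size.}
\label{tab}
\end{table}

Once structure is detected, one would like to correct for it. Call a history \emph{homogeneous} if each epoch has finitely many demes, all of finite size, and some group acts transitively on the demes of every epoch while preserving the sizes, the migration rates, the pulses and $\pi_0$. In particular, sampling is uniform. Examples are island models, and stepping stone models on a circle or torus with any dispersal kernel. The sizes, the kernel and the number of demes may all change in time, and none of them is assumed known. Write $\Ntot(t):=\sum_xN_x(t)$, and let $\varphi$ be the density of the pairwise coalescence time.

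\begin{theorem}\label{thm:census}
For every homogeneous history, $\lambda=1/\Ntot$ is the unique locally bounded solution of
\begin{equation}\label{eq:volterra}
\lambda(t)=\varphi(t)+\int_0^tR(s,t)\,\lambda(s)\,ds,\qquad\text{where }R(s,t):=\frac{\kappa(s,t)}{f(s,s,s)} .
\end{equation}
If the history is also $B$-regular on $[0,T+1]$, with $\Ntot\le B$ there, then the estimator $\widehat\lambda$ of Section~\ref{sec:census}, computed from $L$ independent $4$-genealogies, satisfies
\[
\E\,\bigl|\widehat\lambda(t)-1/\Ntot(t)\bigr|\le C L^{-1/7}\qquad\text{for all }t\le T,
\]
where $C$ depends only on $B$ and $T$.
\end{theorem}

The last result needs no symmetry. A history is \emph{piecewise constant} if it has finitely many epochs and demes, and its sizes and migration rates are constant in each epoch.

\begin{theorem}\label{thm:generic}
Fix the number of epochs and the number of demes in each. Consider the piecewise constant histories in which all coalescence rates, all migration rates, and all entries of $\pi_0$ and of the pulses are positive. Lebesgue almost every such history has the following property. If another piecewise constant history has no more demes at any time, and has the same law of the $4$-genealogy, then the two are equal up to the names of the demes.
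\end{theorem}

Some restriction is unavoidable in the last two theorems; see Remark~\ref{rem:restrict}.

\subsection{Organization of the paper}

Section~\ref{sec:test} describes the test that attains the upper bound in~\eqref{eq:main} and discusses related work. Section~\ref{sec:lower} proves Theorem~\ref{thm:three} and the lower bounds in Theorem~\ref{thm:main}. Section~\ref{sec:detect} proves Theorem~\ref{thm:four} and the upper bound. Section~\ref{sec:estimate} proves Theorems~\ref{thm:census} and~\ref{thm:generic}, and Section~\ref{sec:discussion} lists open problems.

\section{A Simple Test of Panmixia}\label{sec:test}

The test takes independent $4$-genealogies, an interval $[T,T+S)$ and a level $\alpha\in(0,1)$. Call a $4$-genealogy \emph{balanced} if it is a tree whose first two mergers involve disjoint pairs of samples. For probability vectors $p$ and $p'$, let $d_H^2(p,p'):=\frac12\sum_e(\sqrt{p_e}-\sqrt{p'_e})^2$ be the squared Hellinger distance.

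\begin{enumerate}
\item Cut $[T,T+S)$ into consecutive intervals $I_1,I_2,I_3$ of length $h=S/3$. Keep the $\ell$ loci at which no merger occurs before time $T$. If $\ell=0$, do not reject.
\item Sort these loci into the following seven classes, and let $\widehat p$ be the vector of their frequencies.
\begin{itemize}
\item $E_0$: no merger occurs before $T+S$.
\item $E_i$, for $i=1,2,3$: the genealogy is balanced and all three mergers lie in $I_i$.
\item $E_+$: it is balanced, the first two mergers both lie in $I_1$ or both in $I_2$, and the last lies in $I_3$.
\item $E_-$: it is balanced, with one merger in each of $I_1,I_2,I_3$.
\item All other genealogies.
\end{itemize}
\item In a panmictic population the probabilities of the classes depend only on the three numbers $y_i=\int_{I_i}dt/N(t)$. Call this probability vector $p^y$. Reject panmixia if
\[
\inf_{y\in[0,\infty)^3}d_H^2(\widehat p,p^y)>\frac{3}{\alpha\ell}.
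\]
\end{enumerate}

The following guarantee allows any history outside the interval, structured or not.

\begin{proposition}\label{prop:test}
Condition on $\ell\ge1$.
\begin{enumerate}
\item[(a)] If the population is panmictic throughout $[T,T+S)$, then the test rejects with probability at most $\alpha$.
\item[(b)] For $B\ge1$ and $0<\varepsilon<1$ there are $S_0,C>0$ with the following property. Suppose that $S\le S_0$, the history is $B$-regular on $[T,T+S)$, $m_3(T)\ge B^{-3}$ and $\gamma(T)\le1-\varepsilon$. If $\ell\ge C/(\alpha S^5)$, then the test rejects with probability at least $1-\alpha$.
\end{enumerate}
\end{proposition}

\subsection{Related theoretical work}

Mazet, Rodr\'iguez and Chikhi~\cite{Mazet15} used pairwise times to separate an island model from a single step change in size. Mazet et al.~\cite{Mazet16} observed that pairs cannot do this once the size function is arbitrary. The closest earlier result is the three-lineage theorem for the island model~\cite{Grusea}. Mackintosh~\cite{Mack} fits panmictic and structured models to inferred human genealogies and rejects the panmictic ones. Cousins, Scally and Durbin~\cite{CSD} detect structure through linkage, which is a source of information absent from our model.

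Kim, Koehler, Moitra, Mossel and Ramnarayan~\cite{KKMMR} proved that learning the sizes of subpopulations from pairwise times takes a number of loci exponential in the number of subpopulations. Theorem~\ref{thm:main} concerns the easier task of detecting them, and for given $B$ and $\varepsilon$ its bounds do not depend on their number. Johndrow and Palacios~\cite{JP} sharpened the testing bounds of~\cite{KMRR} for a single population.

Several of our tools are borrowed. The lower bound uses the two-point Hellinger method, as in~\cite{KMRR}. The renewal identity behind~\eqref{eq:volterra} is a time-dependent relative of the result of Strobeck~\cite{Strobeck} and Slatkin~\cite{Slatkin} that, under symmetric migration, the mean coalescence time within a deme equals the total size. What we add is that its kernel can be read from four lineages. The proof of Theorem~\ref{thm:generic} uses the uniqueness argument for minimal realizations of linear systems~\cite{Kalman}. Finally, the gap between three and four lineages recalls the fact that four-cycles force a graph to be quasirandom while triangles do not~\cite{CGW}, although we make no use of that theorem.

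\section{Proof of the Lower Bounds}\label{sec:lower}

\subsection{Background}

Let $P$ and $P'$ be probability measures, and let $d_{TV}$ denote total variation distance. We use the standard inequalities
\begin{equation}\label{eq:metrics}
d_{TV}^2\bigl(P^{\otimes L},P'^{\otimes L}\bigr)\le2L\,d_H^2(P,P')\le L\,\E_P\Bigl(\frac{dP'}{dP}-1\Bigr)^2 .
\end{equation}
For the first see~\cite[Section~3.1]{KMRR}. The second holds because $|\sqrt z-1|\le|z-1|$. We also need a standard tail bound for Kingman's coalescent.

\begin{lemma}\label{lem:tail}
In a panmictic history, for any sample size and any $k\ge2$, the probability that at least $k$ lineages remain at time $T$ is at most $\binom{2k-1}{k}e^{-\binom k2\Lambda(T)}$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent exponential variables of rate $\binom i2$. The probability is at most $\p(\sum_{i\ge k}\xi_i>\Lambda(T))$. Conditioning on the $\xi_i$ with $i>k$ bounds this by
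\[
e^{-\binom k2\Lambda(T)}\prod_{i>k}\E\, e^{\binom k2\xi_i}=e^{-\binom k2\Lambda(T)}\prod_{i>k}\frac{i(i-1)}{(i-k)(i+k-1)} .
\]
The last product telescopes to $\binom{2k-1}{k}$.
\end{proof}

\subsection{A subdivision that three lineages cannot hear}\label{sec:episode}

We define an \emph{episode} of length $S\le1/5$, with time $s$ counted from its start. At $s=0$ every lineage is sent to one of two islands by a fair coin. Lineages never move between the islands. A pair on the same island merges at rate $c(s)$, and each lineage on an island moves to the continent at rate $q(s)$, where
\begin{equation}\label{eq:episode}
c(s):=\frac{2}{2-e^{3s}},\qquad q(s):=c(s)-1 .
\end{equation}
Lineages on the continent neither merge nor leave. Forwards in time, these are two islands that receive immigrants from a very large source. The mergers that occur during the episode form a forest.

\begin{lemma}\label{lem:episode}
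If at most three lineages enter the episode, then the forest has the same law as in a panmictic population of size $1$.
\end{lemma}

\begin{proof}
Let $w(s):=(2-e^{3s})^{-1/3}$. Then
\[
\exp\int_0^sq=w(s),\qquad \exp\int_0^sc=e^sw(s),\qquad c(s)=2w(s)^3 .
\]
For two lineages to merge at time $s$, they must start on the same island, stay there, and not merge earlier. The density of this is
\[
\tfrac12\cdot w(s)^{-2}\cdot\bigl(e^sw(s)\bigr)^{-1}\cdot2w(s)^3=e^{-s}.
\]
For three lineages, the density that a given pair merges at $s$ and is joined by the third at $t>s$ is
\[
\tfrac14\cdot w(s)^{-1}w(t)^{-2}\cdot\bigl(e^sw(s)\bigr)^{-2}\bigl(e^tw(t)\bigr)^{-1}\cdot4w(s)^3w(t)^3=e^{-2s-t}.
\]
Both are the panmictic densities.

Among three lineages, the density that a given pair finds its common ancestor at $s$ is again $e^{-s}$. It equals the density of the forest having only that merger, plus integrals of densities of forests with two mergers. So forests with one merger also have the panmictic density. The forest with no merger carries the remaining probability.
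\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Choose a locally finite partition of $[T,\infty)$ into bounded intervals, each inside an epoch, on each of which $\Lambda$ grows by at most $1/5$. On the interval starting at $\tau$, run an episode on the time scale $s=\Lambda(t)-\Lambda(\tau)$. Thus its rates are $c(s)/N(t)$ and $q(s)/N(t)$. Both islands always carry ancestry, so this history is never panmictic after $T$.

Each episode begins by redistributing all the lineages. By Lemma~\ref{lem:episode}, if at most three lineages remain at time $T$, then the rest of the genealogy has the same law under the two histories. This always happens when $n=3$. For general $n$ it fails with probability at most $35e^{-6\Lambda(T)}$, by Lemma~\ref{lem:tail}.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

Take $S_0\le1/10$. From $H_1$ choose the history of size $1$ on $[T,T+S)$. From $H_2$ choose the episode~\eqref{eq:episode}. It belongs to $H_2$ because $c\le4$ and $c'\le20$ on $[0,1/10]$, each island has $\pi_T(x)=1/2$, and $\sum_x\pi_T(x)^2c_x(T)=1$. For $n\le3$ the two laws coincide by Lemma~\ref{lem:episode}, so $L^*=\infty$.

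Now suppose that $k\ge4$ lineages enter the interval. In this proof all constants are absolute. Consider a forest with $j$ mergers, at times $s_1,\dots,s_j$ counted from $T$. An unmerged lineage counts as a tree whose root is at time $0$. Let $\rho$ be the ratio of the density of the forest under the episode to its panmictic density.

In the episode, the lineages of each tree must start on a common island and stay there until they reach the root. The requirement on the starting islands has probability $2^{-j}$. Hence $\rho=\E e^Y$, where
\[
Y:=\sum_{i=1}^j\log\frac{c(s_i)}2-\int_0^Sq(s)\,a(s)\,ds-\int_0^S\sum_{\text{pairs at time }s}\bigl(c(s)\one\{\text{same island}\}-1\bigr)\,ds .
\]
Here $a(s)$ is the number of lineages at time $s$ that have not yet reached the root of their tree. In the expectation, each tree picks its island by a fair coin, and the lineage that continues from each root leaves at rate $q$, all independently.

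We have $|Y|=O(k^2S)$. Also $\log(c(s)/2)=3s+O(S^2)$, $q=1+O(S)$ and $c=2+O(S)$. Two lineages in the same tree share an island. Two lineages in different trees do so with probability $\frac12+O(S)$. Therefore
\[
\E Y=\sum_{\text{trees }\mathcal T}\psi(\mathcal T)+O(k^2S^2),\qquad
\psi(\mathcal T):=3\sum_{s_i\in\mathcal T}s_i-\int_0^S\Bigl(a_{\mathcal T}(s)+\binom{a_{\mathcal T}(s)}2\Bigr)ds,
\]
where $a_{\mathcal T}$ is the contribution of $\mathcal T$ to $a$. A tree with one leaf has $\psi=0$. A tree with two leaves has $\psi=3s-3s=0$. A tree with three leaves and mergers at $s<t$ has $\psi=3(s+t)-6s-3(t-s)=0$.

If $j\le2$, then every tree has at most three leaves. So, with $b:=C_0k^2e^{C_0k^2S}$ and $C_0\ge1$ a large enough constant,
\[
|\rho-1|\le bS\quad\text{always},\qquad |\rho-1|\le(bS)^2\quad\text{if }j\le2 .
\]

Let $\p_1$ be the panmictic law of the forest. Then $\p_1(j\ge i)\le(bS)^i$ and $\p_1(j=0)\ge1/b$. Since $\E_1(\rho-1)=0$, the forest with no merger satisfies the better bound $|\rho-1|\le b\,((bS)^3+(bS)^4)$. Adding the contributions of $j=0$, of $j\in\{1,2\}$ and of $j\ge3$ gives
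\begin{equation}\label{eq:chik}
\E_1(\rho-1)^2\le b^2\bigl((bS)^3+(bS)^4\bigr)^2+(bS)(bS)^4+(bS)^3(bS)^2\le6\,b^{10}S^5 .
\end{equation}

The histories agree outside the interval. So the likelihood ratio of the whole $n$-genealogy is $\rho$ when $k\ge4$, and it is $1$ when $k\le3$. Decrease $S_0$ so that $10C_0S_0\le1/4$. By~\eqref{eq:metrics}, \eqref{eq:chik} and Lemma~\ref{lem:tail}, the squared total variation distance between the laws of $L$ loci is at most
\[
6LS^5\sum_{k\ge4}4^k(C_0k^2)^{10}e^{k^2/4}e^{-\binom k2\Lambda(T)}=O\bigl(LS^5e^{-6\Lambda(T)}\bigr).
\]
The last step uses $\Lambda(T)\ge1$ and is uniform in $n$. A test with both errors at most $0.05$ requires distance at least $0.9$. This proves the lower bound in~\eqref{eq:main}.\qed

\begin{remark}\label{rem:finite}
Giving the continent a finite size $G$ changes the law of the $n$-genealogy by at most $\binom n2S/G$ in total variation. Letting $G\to\infty$ shows that Theorem~\ref{thm:main} remains true if $H_2$ is restricted to demes of finite size.
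\end{remark}

\section{Detecting Structure with Four Lineages}\label{sec:detect}

\subsection{The crease}

We write measures on the positions of the lineages as row vectors, with the $\ell^1$ norm, and let operators act on the right. Let $Q_i(v)$ be the migration generator at time $v$, acting on lineage $i$. Let $K_{ij}(v)$ be multiplication by $c_{x_i}(v)\one\{x_i=x_j\}$. On the event that no merger occurs, the positions evolve by the contractions $\Phi(s,s')$ generated by
\[
G(v):=\sum_iQ_i(v)-\sum_{i<j}K_{ij}(v),
\]
where the sums run over the lineages present. A merger of $1$ and $2$ at time $s$ acts by
\[
(\mu M_{12}(s))(x_1,\dots):=c_{x_1}(s)\,\mu(x_1,x_1,\dots),
\]
and the merged lineage keeps the name $1$. Define $M_{34}(s)$ in the same way, keeping the name $3$.

Fix $t<t'$ in one epoch. For $t\le s_1\le s_2\le t'$ put
\[
W(s_1,s_2):=\Phi(t,s_1)M_{12}(s_1)\Phi(s_1,s_2)M_{34}(s_2)\Phi(s_2,t').
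\]
For $s_2<s_1$ use the same formula with the two mergers in the opposite order.

Let $\mu_t(x_1,\dots,x_4)$ be the probability that the four lineages are unmerged and at the given positions at time $t$. Its total mass is $Z(t)$. Let $g_{t,u}(x,y)$ be the density at $u$ of the merger time of two lineages that are at $x$ and $y$ at time $t$. By the Markov property,
\begin{equation}\label{eq:f}
f(s_1,s_2,u)=\mu_t\,W(s_1,s_2)\,g_{t',u}\qquad\text{for }s_1,s_2\in[t,t'],\ u\ge t'.
\end{equation}
This is the continuous version used in Section~\ref{sec:results}. On a $B$-regular interval we have $g_{t,u}=\Phi(t,u)K_{13}(u)\one$. There $g_{t,u}$ is bounded by $B$, and it is Lipschitz in $(t,u)$ in the supremum norm with a constant depending only on $B$.

\begin{lemma}\label{lem:crease}
Suppose that the history is $B$-regular on $[t,t']$, where $h:=t'-t\le1$. Then there are operator-valued functions $V_1$ and $V_2$ such that
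\[
W(s_1,s_2)=V_1(s_1)+V_2(s_2)-(s_1\wedge s_2-t)\,M_{12}(t)M_{34}(t)K_{13}(t)+O(h^2)
\]
in operator norm. The implied constant depends only on $B$.
\end{lemma}

\begin{proof}
Write $M_{12}$ and $M_{34}$ for the operators at time $t$. By~\eqref{eq:regular}, all the operators involved have norm $O(1)$, and
\[
\Phi(s,s')=I+\int_s^{s'}G(v)\,dv+O(h^2),\qquad M_{12}(s)=M_{12}+O(h),\qquad M_{34}(s)=M_{34}+O(h).
\]
The two merger operators commute, since they act on different lineages. Hence
\[
W(s_1,s_2)=M_{12}(s_1)M_{34}(s_2)+\int_t^{t'}X(v)\,dv+O(h^2).
\]
Here $X(v)$ is one of
\[
G(v)M_{12}M_{34},\qquad M_{12}G(v)M_{34},\qquad M_{34}G(v)M_{12},\qquad M_{12}M_{34}G(v),
\]
according to which of the mergers precede $v$. The first term in $W$ equals
\[
M_{12}(s_1)M_{34}+M_{12}M_{34}(s_2)-M_{12}M_{34}+O(h^2),
\]
so it can be absorbed into $V_1$, $V_2$ and the error.

Split $G(v)$ into three parts: the terms involving only lineages in $\{1,2\}$, the terms involving only lineages in $\{3,4\}$, and the cross terms $-K_{ij}(v)$ with $i\le2<j$. The first part commutes with $M_{34}$. Its contribution to $X(v)$ thus depends only on whether $v<s_1$, and it goes into $V_1$. In the same way the second part goes into $V_2$.

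The number of cross terms at time $v$ is $(1+\one\{v<s_1\})(1+\one\{v<s_2\})$. The mergers force $x_2=x_1$ and $x_4=x_3$, so each cross term contributes $-M_{12}M_{34}K_{13}(v)$ to $X(v)$. When the product is expanded, only $\one\{v<s_1\}\one\{v<s_2\}$ depends on both times. Its integral is $s_1\wedge s_2-t$. Since $K_{13}(v)=K_{13}(t)+O(h)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Insert~\eqref{eq:f} and Lemma~\ref{lem:crease} into~\eqref{eq:kappa}, with $t'=t+h$. The terms $V_1$ and $V_2$ cancel, and $g_{t+h,u}\to g_{t,u}$ uniformly. We obtain
\begin{equation}\label{eq:crease}
\kappa(t,u)=\mu_tM_{12}(t)M_{34}(t)K_{13}(t)\,g_{t,u}=\sum_x\mu_t(x,x,x,x)\,c_x(t)^3\,g_{t,u}(x,x).
\end{equation}
Let $\omega_x:=\mu_t(x,x,x,x)/Z(t)$. Since $g_{t,t}(x,y)=c_x(t)\one\{x=y\}$,
\begin{equation}\label{eq:moments}
\gamma(t)=\sum_x\omega_x,\qquad m_3(t)=\sum_x\omega_xc_x(t)^3,\qquad m_4(t)=\sum_x\omega_xc_x(t)^4 .
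\end{equation}
Now~\eqref{eq:holder} is H\"older's inequality.

If the population is panmictic at $t$, with size $N$, then $m_3=N^{-3}$ and $m_4=N^{-4}$. Conversely, suppose that $m_3^4=m_4^3>0$. Then $\gamma(t)=1$. The coalescence rates on $[0,t]$ are bounded, so $\mu_t$ is at least a positive multiple of $\pi_t^{\otimes4}$. Hence $\pi_t$ is concentrated on one deme. That deme has finite size because $m_3>0$.
\end{proof}

The next statement expresses the crease through probabilities of events. It allows a gap between $I_2$ and $I_3$, which we need in Section~\ref{sec:census}.

\begin{corollary}\label{cor:cells}
Let $s\le t$ and $h\le1/2$, and suppose that the history is $B$-regular on $[s,t+3h)$. Define $E_i$ and $E_\pm$ as in Section~\ref{sec:test}, with
\[
I_1=[s,s+h),\qquad I_2=[s+h,s+2h),\qquad I_3=[t+2h,t+3h).
\]
Then, with implied constants depending only on $B$,
\[
\p(E_1)=h^3f(s,s,s)+O(Z(s)h^4),\qquad \p(E_-)-\p(E_+)=2h^4\kappa(s,t)+O(Z(s)h^5).
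\]
If $t=s$, then the first formula also holds for $E_2$ and $E_3$.
\end{corollary}

\begin{proof}
There are three labeled balanced trees, and each has density $f$. The set of $(s_1,s_2,u)\in I_i^3$ with $u\ge s_1\vee s_2$ has volume $h^3/3$. In the cases considered, $f=f(s,s,s)+O(Z(s)h)$ on this set. This gives the formulas for the $E_i$.

Let $\sigma=1$ on $I_1$ and $\sigma=-1$ on $I_2$. Then
\[
\p(E_+)-\p(E_-)=3\int_{I_3}\iint\sigma(s_1)\sigma(s_2)f(s_1,s_2,u)\,ds_1\,ds_2\,du .
\]
Apply Lemma~\ref{lem:crease} on $[s,s+2h]$. The terms $V_1$ and $V_2$ vanish because $\int\sigma=0$, and
\[
\iint\sigma(s_1)\sigma(s_2)(s_1\wedge s_2-s)\,ds_1\,ds_2=\int_s^{s+2h}\Bigl(\int_v^{s+2h}\sigma\Bigr)^2dv=\frac{2h^3}3 .
\]
Finally use $g_{s+2h,u}=g_{s,t}+O(h)$ for $u\in I_3$, together with~\eqref{eq:crease}.
\end{proof}

\subsection{Analysis of the test}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
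Let $p$ be the true vector of class probabilities, given no merger before $T$. Then
\[
\E\,d_H^2(\widehat p,p)\le\frac12\sum_{e:\,p_e>0}\frac{\E(\widehat p_e-p_e)^2}{p_e}\le\frac3\ell .
\]
So $d_H^2(\widehat p,p)\le3/(\alpha\ell)$ with probability at least $1-\alpha$. This proves (a). By the triangle inequality, (b) will follow if we show that
\begin{equation}\label{eq:sep}
d_H^2(p,p^y)\ge\eta h^5\qquad\text{for all }y
\end{equation}
when $h$ is small. Here $\eta>0$, the threshold for $h$, and the implied constants below depend only on $B$ and $\varepsilon$.

Write $m_3$ and $m_4$ for the values at time $T$. By Corollary~\ref{cor:cells},
\begin{equation}\label{eq:p}
p_i=m_3h^3+O(h^4)\quad(i=1,2,3),\qquad p_--p_+=2m_4h^4+O(h^5).
\end{equation}
Also $1-p_0=O(h)$ and $p_\pm=O(h^3)$. Fix $y$ and put $\delta:=d_H(p,p^y)$. We may assume that $\delta^2\le h^5$. Every class $e$ satisfies
\begin{equation}\label{eq:cell}
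|p_e-p^y_e|\le2\delta\sqrt{2p_e}+2\delta^2 .
\end{equation}

We first locate $y$. Since $p^y_0=e^{-6(y_1+y_2+y_3)}$, applying~\eqref{eq:cell} to $E_0$ gives $y_i=O(h)$. It follows that $p_i^y=y_i^3(1+O(h))$. Applying~\eqref{eq:cell} to $E_i$, and using $m_3\ge B^{-3}$, gives
\[
y_i=m_3^{1/3}h+O(h^2),\qquad i=1,2,3 .
\]
So there is a quadratic polynomial $r$ with bounded coefficients such that the positive rate $m_3^{1/3}+h\,r((t-T)/h)$ has integral $y_i$ over $I_i$ for each $i$. A panmictic population with this coalescence rate is $O(1)$-regular on the interval. Applying~\eqref{eq:p} to it, we get
\[
p^y_--p^y_+=2m_3^{4/3}h^4+O(h^5).
\]
Compare this with $p_--p_+$, using~\eqref{eq:cell} for $E_\pm$. The result is
\[
2\bigl(m_4-m_3^{4/3}\bigr)h^4\le O(\delta h^{3/2})+O(h^5).
\]
By~\eqref{eq:holder}, $m_4-m_3^{4/3}\ge m_3^{4/3}((1-\varepsilon)^{-1/3}-1)\ge B^{-4}\varepsilon/3$. For small $h$ this proves~\eqref{eq:sep}.
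\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply the test to four of the samples, with $\alpha=1/40$. Under $H_2$, four lineages that reach time $T$ have independent positions with law $\pi_T$. So $\gamma(T)=\sum_x\pi_T(x)^4\le1-\varepsilon$. By~\eqref{eq:moments} and Jensen's inequality,
\[
m_3(T)=\sum_x\pi_T(x)\bigl(\pi_T(x)c_x(T)\bigr)^3\ge B^{-3}.
\]
Thus Proposition~\ref{prop:test} applies. The number $\ell$ is binomial with parameters $L$ and $e^{-6\Lambda(T)}$. If $L$ is a large enough multiple of $e^{6\Lambda(T)}S^{-5}$, then by Chebyshev's inequality $\ell$ meets the requirement in (b) with probability at least $1-1/40$. Both errors are then at most $0.05$.
\end{proof}

\section{Estimating the Shape of a Subdivided Population}\label{sec:estimate}

\subsection{Homogeneous populations}\label{sec:census}

The estimator is defined as follows. Let $h=L^{-1/7}/3$. For $s\le t\le T$, take the events of Corollary~\ref{cor:cells}, and write $\widehat\p$ for frequencies among the $L$ loci. Put
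\[
\widehat f(s):=\frac{\widehat\p(E_1)}{h^3},\qquad
\widehat\kappa(s,t):=\frac{\widehat\p(E_-)-\widehat\p(E_+)}{2h^4},\qquad
\widehat\varphi(t):=\frac{\widehat\p\bigl(\text{1 and 2 coalesce in }[t,t+h)\bigr)}h .
\]
Let $\widehat R(s,t)$ be $\widehat\kappa(s,t)/\widehat f(s)$ truncated to $[0,B]$, or $0$ if $\widehat f(s)=0$. Then $\widehat\lambda$ is the solution of~\eqref{eq:volterra} on $[0,T]$ with $\widehat\varphi$ and $\widehat R$ in place of $\varphi$ and $R$.

\begin{proof}[Proof of Theorem~\ref{thm:census}]
By homogeneity, $g_{s,t}(x,x)$ does not depend on $x$. Hence~\eqref{eq:crease} and~\eqref{eq:moments} show that it equals $R(s,t)$.

Run two independent lineages that never merge. While both are in deme $x$, mark \emph{collisions} at rate $c_x(t)$. Since $\pi_t$ is uniform and all demes have the same size, the mean density of collisions at time $t$ is $\sum_x\pi_t(x)^2c_x(t)=1/\Ntot(t)$. The first collision has density $\varphi$. After a collision at time $s$ the lineages share a deme, so the next one has density $R(s,\cdot)$. Every collision is either the first or the successor of exactly one other, which gives~\eqref{eq:volterra}. The kernel is locally bounded, so Gr\"onwall's inequality gives uniqueness.

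We turn to the error bound, with constants depending only on $B$ and $T$. The events $E_1$ and $E_\pm$ have probability $O(h^3)$, and $\varphi$ is bounded and Lipschitz. By Corollary~\ref{cor:cells}, each of $\widehat f$, $\widehat\kappa$ and $\widehat\varphi$ therefore has bias $O(h)$ and variance $O(1/(Lh^5))$. So each has mean absolute error $O(L^{-1/7})$.

Since $\mu_s\ge e^{-6BT}\pi_s^{\otimes4}$, we have $f(s,s,s)\ge e^{-6BT}\Ntot(s)^{-3}\ge e^{-6BT}B^{-3}$. Also $0\le R\le B$. Treating the cases $\widehat f(s)\ge f(s,s,s)/2$ and $\widehat f(s)<f(s,s,s)/2$ separately gives
\[
|\widehat R(s,t)-R(s,t)|=O\bigl(|\widehat\kappa(s,t)-\kappa(s,t)|+|\widehat f(s)-f(s,s,s)|\bigr).
\]
Subtracting the two integral equations and taking expectations yields
\[
\E|\widehat\lambda(t)-\lambda(t)|\le O(L^{-1/7})+B\int_0^t\E|\widehat\lambda(s)-\lambda(s)|\,ds .
\]
Gr\"onwall's inequality completes the proof.
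\end{proof}

\subsection{Piecewise constant histories}

Consider an epoch with $d$ demes and constant migration generator $Q$. Let $\Sym$ be the space of symmetric row vectors $\nu(x,y)$, which has dimension $d(d+1)/2$. The generator for two lineages is $G=A-K$, where $A=Q\otimes I+I\otimes Q$ and $K$ is multiplication by $c_x\one\{x=y\}$. Both preserve $\Sym$. For $\nu\in\Sym$ define the entire function
\[
\mathcal O[\nu](u):=\nu e^{uG}K\one .
\]
For $s$ in the epoch, let $\nu_s(x,y):=c_xc_y\,\mu_s(x,x,y,y)$, which lies in $\Sym$. If $u\ge0$ and $s+u$ is in the same epoch, then~\eqref{eq:f} and~\eqref{eq:crease} read
\begin{equation}\label{eq:observe}
f(s,s,s+u)=\mathcal O[\nu_s](u),\qquad \kappa(s,s+u)=\mathcal O[\nu_sK](u).
\end{equation}
The second identity is what will separate coalescence from migration.

\begin{lemma}\label{lem:generic}
For almost every history in Theorem~\ref{thm:generic}, the following hold in every epoch.
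\begin{enumerate}
\item[(i)] The rates $c_x$ are distinct.
\item[(ii)] The map $\mathcal O$ is injective on $\Sym$.
\item[(iii)] As $s$ ranges over any subinterval of the epoch, the vectors $\nu_s$ span $\Sym$, and so do the vectors $\nu_se^{-sG}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is clear. The parameters form an open subset of an affine space. Part (ii) holds if the vectors $G^iK\one$, $0\le i<\dim\Sym$, have nonzero determinant. Part (iii) holds if the Wronskians of the two analytic curves are nonzero at the start of the epoch. These determinants are entire functions of the parameters. So it is enough to find, for each of them, one point of the closed parameter set at which it is nonzero.

For (iii), set $Q=0$ in the given epoch and keep all other parameters positive. Then $\nu_s(x,y)$ is a positive multiple of $e^{-(c_x+c_y)s}$ if $x\ne y$, and of $e^{-6c_xs}$ if $x=y$. For $\nu_se^{-sG}$ the exponent $6c_x$ becomes $5c_x$. If the $c_x$ are rationally independent, then the exponents are distinct and both Wronskians are nonzero.

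For (ii), let each deme $x\ne1$ send lineages to deme $1$ at rate $q_x>0$, allow no other migration, and put $q_1=0$. Take the positive rates rationally independent. The unordered pair $\{x,y\}$ is left at rate $e_{xy}=q_x+q_y+c_x\one\{x=y\}$, and these rates are distinct. No state is ever revisited. The survival function of the merger time from $\{x,y\}$ is thus a combination of $e^{-e_{xy}u}$ and the exponentials belonging to later states. For distinct $x,y\ne1$, the coefficient of a state's own exponential is
\[
1\ \text{ for }\{1,1\},\qquad \frac{c_1}{c_1-q_x}\ \text{ for }\{x,1\},\qquad \frac{-c_1}{c_1-q_x-q_y}\ \text{ for }\{x,y\}.
\]
For $\{x,x\}$ it tends to $1$ as $c_x\to\infty$, so it is nonzero when $c_x$ is large. By triangularity, the densities of these merger times are linearly independent. This is (ii), which by the Cayley--Hamilton theorem is equivalent to the determinant being nonzero.
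\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let the first history satisfy Lemma~\ref{lem:generic}, and mark the objects of the second history with primes. Refine the two sets of epochs to a common one by inserting identity pulses, and fix one of the resulting epochs.

By~\eqref{eq:observe} and analytic continuation, for all $s$ in this epoch,
\begin{equation}\label{eq:match}
\mathcal O[\nu_s]=\mathcal O'[\nu'_s],\qquad \mathcal O[\nu_sK]=\mathcal O'[\nu'_sK'] .
\end{equation}
By (iii), the range of $\mathcal O'$ contains that of $\mathcal O$. By (ii), the latter has dimension $\dim\Sym$, and by assumption $\dim\Sym'\le\dim\Sym$. Hence $d'=d$, and there is an isomorphism $U:\Sym\to\Sym'$ with $\mathcal O'[\nu U]=\mathcal O[\nu]$, where $\mathcal O'$ is injective.

Differentiating in $u$ gives $GU=UG'$. From~\eqref{eq:match} we get $\nu'_s=\nu_sU$ and $\nu_sKU=\nu_sUK'$. By (iii) it follows that
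\[
KU=UK',\qquad\text{and therefore}\qquad AU=UA' .
\]

The nonzero eigenvalues of $K$ are the $c_x$. They are simple, with the point masses $\delta_{xx}$ as eigenvectors. So we can rename the demes of the second history so that $c'_x=c_x$, and then $\delta_{xx}U$ is a multiple of $\delta_{xx}$. Evaluating $\mathcal O'[\delta_{xx}U]=\mathcal O[\delta_{xx}]$ at $u=0$ shows that the multiple is $1$. The identity $\nu KU=\nu UK'$ now says that $(\nu U)(y,y)=\nu(y,y)$ for all $\nu$ and $y$. Consequently, for $u\ge0$,
\[
e^{uQ}(x,y)^2=(\delta_{xx}e^{uA})(y,y)=(\delta_{xx}e^{uA}U)(y,y)=(\delta_{xx}e^{uA'})(y,y)=e^{uQ'}(x,y)^2 .
\]
Thus $Q=Q'$. It follows that $\mathcal O=\mathcal O'$ and $\nu_s=\nu'_s$.

It remains to identify the pulses and $\pi_0$. Let $P$ and $P'$ be the pulses at the end $\tau$ of the epoch. Let $\mathcal O_+$ be the map for the next epoch, which we now know to be common to both histories. For small $u\ge0$,
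\[
f(s,s,\tau+u)=\mathcal O_+\bigl[\nu_se^{(\tau-s)G}(P\otimes P)\bigr](u),
\]
and the same holds with $P'$. By (ii) and (iii), $P\otimes P=P'\otimes P'$ on $\Sym$. Applying both sides to $\delta_{xx}$ gives $P(x,y)^2=P'(x,y)^2$, so $P=P'$. Finally, $\nu_0(x,x)=c_x^2\pi_0(x)^4$ determines $\pi_0$.
\end{proof}

\begin{remark}\label{rem:restrict}
No fixed sample size determines the total size of every history. Take isolated demes of size $1$ that are pooled at time $1$. The law of the $n$-genealogy depends on $\pi_0$ only through the power sums $\sum_x\pi_0(x)^k$ with $k\le n$. Choose distinct positive $p_1,\dots,p_n$ with sum $1$. Adding a small constant of the right sign to $z\prod_i(z-p_i)$ produces a polynomial with $n+1$ positive roots and the same first $n$ power sums. This gives populations of total sizes $n$ and $n+1$ with the same law of the $n$-genealogy.
\end{remark}

\section{Discussion}\label{sec:discussion}

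Reading a coalescence rate as a population size rests on the assumption of panmixia. Under the regularity condition~\eqref{eq:regular}, four lineages allow this assumption to be tested at any chosen time without a model for the alternative, and three do not. The test is expensive, and Theorem~\ref{thm:main} shows that in the worst case the expense cannot be avoided. In particular, there is a wide range of times at which independent loci measure the coalescence rate well but cannot certify that it reflects the size of a single population.

\subsection{Open Problems}

\noindent\textbf{Sequence data.}
Our lower bounds apply to sequences at independent nonrecombining loci, since mutations carry no information about the history beyond that in the genealogy. Our upper bounds use exact times, and errors in the times blur the crease. How many loci are needed when each carries only a few mutations?

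\smallskip
\noindent\textbf{Linkage.}
Correlations between neighboring loci carry information about structure~\cite{CSD}, and our lower bounds do not cover them. What replaces $e^{6\Lambda(T)}S^{-5}$ for a recombining genome?

\smallskip
\noindent\textbf{The rate for the total size.}
We do not claim that the exponent $1/7$ in Theorem~\ref{thm:census} is optimal. What is the best rate, and how much spatial heterogeneity can an estimator tolerate?

\smallskip
\noindent\textbf{Regularity.}
Lemma~\ref{lem:crease} uses the Lipschitz condition. Do four lineages characterize panmixia when the sizes are merely measurable? Also, the exact equality in Theorem~\ref{thm:three} uses an infinite continent, and with a finite one we obtain only an arbitrarily good approximation (Remark~\ref{rem:finite}). We do not know whether exact equality is possible with finitely many demes of finite size.

\end{document}
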